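# The Convex Relaxation Barrier, Located: A Sharp Threshold for Neural Network Verification, Attained by Single-Neuron Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tjandraatmadja et al. described the convex hull of a single ReLU neuron over a box, and observed that it verifies many more instances than the triangle relaxation. We determine what this hull achieves for an entire network. In our model the weights are arbitrary, while the biases and the linear term of the objective are randomly perturbed. The problem is governed by an explicit spectral radius $R$, proportional to the radius of the input box. For $R<1$, single-neuron hulls applied layer by layer are asymptotically exact on wide networks of any depth, and they are exact with probability at least an explicit determinant. The triangle relaxation can have a constant relative error at arbitrarily small $R$. For $R>1$, no polynomial-time algorithm is asymptotically exact on all networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Single-neuron relaxations therefore reach the computational threshold of the model. We also compute the limiting values of the triangle and tightened relaxations on Gaussian networks with one hidden layer. There the tightened relaxation is asymptotically exact precisely when the relative error of the triangle relaxation is at most $\pi/4$.

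## 1 Introduction

Verifying a ReLU network amounts to bounding its maximum over a set of inputs. This is NP-hard [13], so scalable verifiers solve a relaxation, most often the triangle or $\Delta$-relaxation [8]. Salman et al. [16] identified its error as a *convex relaxation barrier* for a large family of methods. One response is to relax several neurons jointly [17]. Another, due to Tjandraatmadja et al. [21] and building on [1], is to relax one neuron together with all of its inputs. The second approach is effective in experiments. It has since received specialized solvers [6] and extensions to other activations [5].

These results say that the relaxation is optimal for one neuron. They do not say how close it comes to the maximum of a network, or whether another efficient method could do better. For whole networks, the general theory is mostly negative. Optimal layerwise multi-neuron relaxations are incomplete [15], and verification stays hard after a small random perturbation of all parameters [19]. Known tightness results need special structure (e.g. [24]).

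In this paper we answer both questions in a smoothed model [20] with arbitrary architecture and weights. Our contributions are the following.

1. We define a *feedback number* $R$ from the absolute weights, the noise levels and the input radius. We prove that $R=1$ is a sharp computational threshold.
   - (a) If $R<1$, a single-neuron linear program (LP) has vanishing relative error on wide networks, at every depth (Theorem 1). With one hidden layer it is the LP of [21], and only neurons with positive output weight need to be counted in $R$ (Theorem 2).
   - (b) If $R>1$, vanishing relative error is NP-hard under randomized reductions, already for one hidden layer (Theorem 3).
   - (c) The corresponding threshold is $0$ for the $\Delta$-relaxation, and for multi-neuron relaxations that see only pre- and post-activation variables (Proposition 1).
2. We show that the LP implicitly performs arbitrarily many rounds of monotonicity testing and bound tightening. Performing these rounds explicitly gives a propagation algorithm that also satisfies Theorem 1 and runs in polynomial time at any depth.
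3. We find the same phenomenon in Gaussian networks without any added perturbation. For one hidden layer we give the exact limiting values (Theorem 4). For deeper networks, our layer-by-layer hull is asymptotically exact at radii where the box hull of [21] is not (Theorem 5).

## 2 Verification of smoothed networks

A network has inputs $z_i=x_i$ for $i=1,\dots,n$, and neurons $j$ arranged in $d$ layers. A neuron may read from the inputs and from any earlier layer:
$$\hat z_j=\sum_k w_{jk}z_k+b_j,\qquad z_j=\sigma(\hat z_j),\qquad f(x)=c\cdot x+\sum_j a_jz_j,$$
where $\sigma(t)=t_+=\max\{0,t\}$. This is the architecture of [21], with the objective merged into the output layer. Given $X=x^0+[-\varepsilon,\varepsilon]^n$, the task is to bound $\gamma=\max_{x\in X}f(x)$. A neuron is *unstable* if $\hat z_j$ takes both signs on $X$.

### 2.1 Three single-neuron relaxations

The value $\gamma_\Delta$ is obtained by replacing $z_j=\sigma(\hat z_j)$ with the convex hull of its graph over a valid interval for $\hat z_j$. The value $\gamma_{\mathtt{Elide}}$ of [21] instead uses the hull of the graph of $z\mapsto\sigma(w_j\cdot z+b_j)$ over a valid box for $z$.

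For deep networks we replace that box by the relaxation built so far. Let $P_0=X$. Let $P_l$ consist of the points $(z,(z_j)_{j\in\text{layer }l})$ that satisfy, for every $j$ in layer $l$,
$$(z,z_j)\in\operatorname{Conv}\{(z',\sigma(w_j\cdot z'+b_j)) : z'\in P_{l-1}\}.$$
Let $\gamma_{\mathtt{Rec}}$ be the maximum of the objective over $P_d$.

Each hull involves the disjunction of one neuron only. Balas' formulation [2] therefore expresses $P_d$ as an LP of size $N^{O(d)}$ for a network with $N$ nodes. Related constructions appear in [1, 15]. **For one hidden layer, $\gamma_{\mathtt{Rec}}=\gamma_{\mathtt{Elide}}$.**

### 2.2 Our approach: Measuring feedback between inputs and neurons

In a *smoothed instance*, $w$, $a$ and $X$ are arbitrary. The coefficients $c_i$ and $b_j$ are independent random variables, with densities at most $\rho_i$ and $\tau_j$ respectively. Their laws are otherwise arbitrary. Independent perturbations of the other weights are covered by conditioning on them.

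The weight of a path is the product of its arc weights, where $a_j$ is the weight of the arc from $j$ to the output. Let $\Lambda_{ji}$ be the total absolute weight of the paths from input $i$ to neuron $j$. Let $\alpha_j$ be that of the paths from $j$ to the output. We assume $\alpha_j>0$ and $\Lambda_j\ne0$. With one hidden layer, $\Lambda_{ji}=|w_{ji}|$ and $\alpha_j=|a_j|$. Define
$$K=2\varepsilon\,\operatorname{diag}(\rho_i)\,\Lambda^\top\operatorname{diag}(\tau_j\alpha_j)\,\Lambda,\qquad R=\text{the spectral radius of }K.$$

The matrix $K$ composes two effects. An unstable neuron $j$ makes $\partial_if$ uncertain by $\alpha_j\Lambda_{ji}$, which puts its sign in doubt with probability at most $\rho_i\alpha_j\Lambda_{ji}$. An input $i$ whose optimal value is in doubt makes $\hat z_j$ uncertain by $2\varepsilon\Lambda_{ji}$, which destabilizes $j$ with probability at most $2\varepsilon\tau_j\Lambda_{ji}$.

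We measure errors against the scale $G$, and width by the granularity $\eta$:
$$G=\sum_j\alpha_j\tau_j\big(2\varepsilon\|\Lambda_j\|_1\big)^2,\qquad \eta=\max_{i,j}\max\Big\{\frac{\Lambda_{ji}}{\|\Lambda_j\|_1},\ \rho_i\alpha_j\Lambda_{ji}\Big\}.$$
The quantity $G$ is the natural size of the convex relaxation barrier. For one hidden layer, integrating the height of each triangle over $b_j$ gives $\mathbb E[\gamma_\Delta-\gamma]\le G/6$, and Proposition 1 gives instances with error about $G/8$. Small $\eta$ means that no input dominates a neuron and no neuron dominates the noise in a partial derivative. A method is *asymptotically exact* if its expected error is $o(G)$ as $\eta\to0$.

## 3 A sharp threshold at $R=1$

Let $\gamma_{\mathtt{Prop}}$ be the bound computed by the algorithm of Section 4. Our main result is proved in Appendix A.

**Theorem 1.** *Consider a smoothed instance of any depth with $R<1$, and let $\gamma_*$ be $\gamma_{\mathtt{Rec}}$ or $\gamma_{\mathtt{Prop}}$. Then:*

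*(a) $\Pr(\gamma_*=\gamma)\ge\det(I-K)$.*

*(b) $\mathbb E[\gamma_*-\gamma]\le 9\eta^2G/(1-\sqrt R)^4$.*

*(c) After the algorithm has run, $\gamma$ can be computed exactly by solving $2^k$ LPs of the size of the network, where $\mathbb Ek\le\eta\,(2G\sum_j\tau_j/\alpha_j)^{1/2}/(1-\sqrt R)^2$.*

Part (b) controls false negatives. If we ask whether $\gamma\le\beta$ for an independent $\beta$ of density at most $1/G$, the relaxation answers incorrectly with probability at most $9\eta^2/(1-\sqrt R)^4$.

As an example, take $d$ fully connected layers of width $n$, with all weights $\pm1/n$ and signs chosen by an adversary. Let $\tau_j=\tau$ and $\rho_i=\rho n$, so that the noise in $c_i$ is on the scale $1/n$ of the largest possible derivative of the layers. Then $K$ has rank one and $R=2\varepsilon\rho\tau d$. Fix $\varepsilon,\rho,\tau,d$ with $R<1$. The LP is exact with probability at least $1-R$, and its expected error is $O(n^{-2})$. Also $\mathbb Ek=O(1)$, so exact verification takes polynomial time with probability tending to one, although $\Omega(n)$ neurons may be unstable.

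Retaining the input variables in the hull is essential.

**Proposition 1.** *For every $R\in(0,1)$ there are instances with one hidden layer, feedback number $R$, granularity $1/n$, scale $G=4R$ and all neurons unstable, such that $\gamma_\Delta-\gamma\ge G/8-o(1)$ in probability. This persists if the triangles are replaced by the exact joint convex hull of the pairs $(\hat z_j,z_j)$ of the whole layer.*

With one hidden layer, the relaxation of [21] tolerates any amount of feedback from neurons with negative output weight. Define $R^+$ like $R$, with $(a_j)_+$ in place of $\alpha_j$, and let
$$\Phi=\sum_{i,j}\big(2\varepsilon\rho_ia_j^2+4\varepsilon^2\tau_j|a_j|\big)w_{ji}^2 .$$
In the example above with $d=1$, we have $\Phi=O(1/n)$.

**Theorem 2.** *For one hidden layer and $R^+<1$, we have $\mathbb E[\gamma_{\mathtt{Elide}}-\gamma]\le4\Phi/(1-\sqrt{R^+})$.*

The constant $1$ in these two theorems cannot be raised by any efficient method.

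**Theorem 3.** *There is an absolute constant $\zeta>0$ with the following property. Fix a rational $R_0\in(1,2]$ and $\eta_0>0$. Consider the instances with one hidden layer, uniform noise, $R=R^+=R_0$, $\eta\le\eta_0$ and $\Phi\le\eta_0G$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $\gamma$ within $\zeta(R_0-1)G$ with probability at least $3/4$ on each of them.*

Here the probability includes the noise, whose binary digits the algorithm may read on demand. Proposition 1 and Theorems 2 and 3 are proved in Appendix B.

**Connections with earlier work.** Soltanalian [19] proved that exact verification remains hard under a small fixed perturbation of all parameters, and noted that Max-Cut gives one route to such a result. Theorem 3 uses a different noise model, in which hardness extends all the way to a matching algorithm. Gamarnik, Goldberg and Weber [10] showed that random rewards make some discrete optimization problems on bounded-degree graphs tractable, under sufficient conditions without matching hardness. The form of our dichotomy follows that of Weitz [23] and Sly [18] for counting independent sets.

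The idea that an LP can subsume variable-fixing rules goes back to roof duality [11]. Our probabilistic argument adapts the linear threshold model [14] and the determinant formula for recurrent sandpile configurations [7, 9].

## 4 A propagation-based algorithm

### 4.1 Alternating bounds on values and slopes

The algorithm combines interval propagation with the monotonicity test of interval optimization [12]. Gradient intervals were used for networks in [22].

It maintains a face $F$ of $X$. Initially $F=X$, and all inputs and neurons are *open*. Each round has two passes.

**Forward pass.** Let $Z_i$ be the range of $x_i$ on $F$. For each neuron $j$ in order, compute $[l_j,u_j]=b_j+\sum_kw_{jk}Z_k$. If $j$ is open, label it *on* if $l_j>0$ and *off* if $u_j<0$. Then set
$$Z_j=[l_j,u_j]\ \text{ if on},\qquad Z_j=\{0\}\ \text{ if off},\qquad Z_j=[0,u_j-l_j]\ \text{ if open}.$$

**Backward pass.** Assign a set to each path of weight $\omega$. This set is $\{0\}$ if the path contains an off neuron, $\{\omega\}$ if all its neurons are on, and $\operatorname{Conv}\{0,\omega\}$ otherwise. For each open input $i$, let $E_i$ be the sum of these sets over the paths from $i$ to the output that contain a neuron. If $c_i+E_i\subset(0,\infty)$, fix $x_i$ at its upper bound. If $c_i+E_i\subset(-\infty,0)$, fix it at its lower bound. A fixed input is no longer open.

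The algorithm stops after the first round that fixes no input. The inputs and neurons still open form the *core* $\mathcal C$. The bound $\gamma_{\mathtt{Prop}}$ maximizes the objective over $x\in F$, with $z_j=\hat z_j$ for on neurons, $z_j=0$ for off neurons and $z_j\in Z_j$ for open neurons. This is the maximum of an affine function over a box.

There are at most $n+1$ rounds, and each takes time linear in the size of the network. Indeed, backpropagation gives the signed and absolute path sums $S_i,A_i$ over paths without off neurons, and $S_i',A_i'$ over paths with only on neurons. The interval $E_i$ has midpoint $(S_i+S_i')/2$ and length $A_i-A_i'$.

The interval $[0,u_j-l_j]$ is looser than the usual $[0,u_j]$. We use it because it does not depend on $b_j$. This keeps the noise of the open variables independent at any depth.

### 4.2 Our contribution: One LP performs all the rounds

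The hull of a neuron, restricted to a face of $X$, is its hull over that face. So the relaxation already contains the bounds that would be recomputed after inputs are fixed. Concave envelopes over a box also preserve bounds on coordinate slopes, so each monotonicity test is valid for an upper bound on the relaxed objective. These two facts give a deterministic guarantee.

**Proposition 2.** *For every network, both $\gamma_{\mathtt{Rec}}$ and $\gamma_{\mathtt{Prop}}$ lie in $[\gamma,\gamma+\Xi]$, where $\Xi=2\varepsilon\sum\alpha_j\Lambda_{ji}$ is summed over inputs $i\in\mathcal C$ and neurons $j\in\mathcal C$.*

Theorem 1 follows by showing that the core is small when $R<1$.

## 5 Gaussian networks

The random linear term need not be supplied from outside, because stable neurons can generate it. Take $d$ fully connected layers of width $n$, with independent $N(0,1/n)$ weights and $N(0,1)$ biases. The output reads only the last layer, with independent uniform weights $\pm1/\sqrt n$. Let $X=[-\varepsilon,\varepsilon]^n$ with $\varepsilon=2\sqrt2\,\pi\kappa/n$ for a fixed $\kappa>0$. For a bound $\gamma_*$, write
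$$\operatorname{ratio}(\gamma_*)=\frac{\gamma_*-f(0)}{\gamma-f(0)} .$$

**Theorem 4.** *For $d=1$, with exact pre-activation bounds, in probability as $n\to\infty$,*
$$\operatorname{ratio}(\gamma_\Delta)\to1+\kappa,\qquad \operatorname{ratio}(\gamma_{\mathtt{Elide}})\to\max_{s\ge0}\big\{e^{-s^2}+\kappa\operatorname{erf}(s)^2\big\}.$$
*The second limit equals $1$ if and only if $\kappa\le\pi/4$.*

Thus the tightened relaxation removes an overestimate of up to $78\%$ entirely. The proof attains the second limit with one backward pass and one explicit upper inequality per neuron. This gives a rigorous instance of the experimental finding in [21] that propagation with tightened inequalities can beat the full $\Delta$-relaxation LP.

**Theorem 5.** *For each $d\ge2$ there are $\kappa_d,c_d>0$ such that, for $0<\kappa<\kappa_d$, $\operatorname{ratio}(\gamma_{\mathtt{Rec}})\to1$ in probability. In contrast, with probability tending to one, the intersection of the $\Delta$ and $\mathtt{Elide}$ relaxations has ratio at least $1+c_d\kappa$, whatever valid bounds they use.*

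Both theorems are proved in Appendix C.

**Outlook: What the threshold does not say.** The threshold is a worst case over weights, and particular networks can be easy when $R>1$. Absolute path weights ignore cancellation, so $R<1$ may be restrictive for deep trained networks. We have not measured $R$ on benchmarks. Theorems 4 and 5 do exploit cancellation, but at radii where the output moves only by $\Theta(n^{-1/2})$. We leave open the best value of $\kappa_d$, and whether *exact* verification takes polynomial time for every architecture with $R<1$.

## Broader Impact

The bounds studied here are sound for every network. Randomness is used only to analyze their tightness. A certificate for a perturbed network applies to that network and should not be read as a certificate for the original one.

## A Proof of Theorem 1

An affine change of the inputs preserves $K$, $G$, $\eta$, $\Phi$ and all gaps, so we take $X=[0,1]^n$.

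Let $V$ be the set of inputs and neurons. Let $J$ be the symmetric matrix on $V$ with $J_{ij}=J_{ji}=\alpha_j\Lambda_{ji}$ for an input $i$ and a neuron $j$, and zeros elsewhere. Put $\xi_i=c_i$, $\xi_j=\alpha_jb_j$ and $\rho_j=\tau_j/\alpha_j$. Then each $\xi_v$ has density at most $\rho_v$.

Let $D=\operatorname{diag}(\rho_v)$ and $M=DJ$. The product of the two off-diagonal blocks of $M$ is $K$. Hence $M$ has spectral radius $\sqrt R$, and $\det(I-M)=\det(I-K)$.

### A.1 Proof of Proposition 2

For bounded $g:X\to\mathbb R$, the concave envelope $\operatorname{cav}g(x)$ is the supremum of $\mathbb Eg(x')$ over finitely supported $x'\in X$ with mean $x$. If $x$ lies in a face $F$, then so does $x'$. Thus $\operatorname{cav}g$ on $F$ depends only on $g$ on $F$. By *$i$-slopes* we mean difference quotients in coordinate $i$.

**Lemma 1.** *If the $i$-slopes of $g$ on $F$ lie in $[s,s']$, then so do those of $\operatorname{cav}g$.*

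*Proof.* Subtracting a linear function and reflecting reduces the claim to preservation of monotonicity. Suppose $g$ is nondecreasing in $x_i$ on $F$, and let $x,x+te_i\in F$ with $t>0$. Given $x'$ with mean $x$, increase $x_i'$ by $t(1-x_i')/(1-x_i)$. The result lies in $F$, has mean $x+te_i$, and has no smaller value of $g$. ∎

Set $z_i^\pm(x)=x_i$ for inputs, and recursively define
$$p_j^\pm=b_j+\sum_{w_{jk}>0}w_{jk}z_k^\pm+\sum_{w_{jk}<0}w_{jk}z_k^\mp,\qquad z_j^+=\operatorname{cav}(\sigma\circ p_j^+),\qquad z_j^-=\sigma\circ p_j^- .$$
By induction, $p_j^+$ and $z_j^+$ are concave, while $p_j^-$ and $z_j^-$ are convex.

Every point of $P_d$ satisfies $z_j^-(x)\le z_j\le z_j^+(x)$. Indeed, these constraints are convex, and by induction they hold at the points generating the hull of neuron $j$. Therefore
$$\gamma\le\gamma_{\mathtt{Rec}}\le\max_Xf^+,\qquad f^+=c\cdot x+\sum_{a_j>0}a_jz_j^++\sum_{a_j<0}a_jz_j^- .$$

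*Intervals.* The intervals $[l_j,u_j]$ and $Z_j$ are nested from round to round, by induction over the layers. The only case to check is an open neuron turning on. Its previous interval had $l_j\le0$, so its new $Z_j$ lies in the previous $[0,u_j]\subseteq[0,u_j-l_j]$. Consequently on neurons keep $l_j>0$, and off neurons keep $u_j<0$.

After each forward pass, another induction gives $p_j^\pm\in[l_j,u_j]$ and $z_j^\pm\in Z_j$ on the current face $F$. It also gives $z_j^\pm=p_j^\pm$ on $F$ for on neurons, because $p_j^+$ is concave and positive there. The true values $\hat z_j(x),z_j(x)$ satisfy the same statements. Writing $|\cdot|$ for length, we have
$$|Z_j|\le u_j-l_j\le\sum_{i\text{ open}}\Lambda_{ji},\qquad |E_i|\le\sum_{j\text{ open}}\alpha_j\Lambda_{ji}.\tag{1}$$
The last bound holds because only paths through an open neuron contribute to $|E_i|$.

*Slopes.* Fix an open input $i$. We claim that the $i$-slopes on $F$ of $z_j^+$, $z_j^-$ and $z_j$ lie in the sum of the sets assigned to the paths from $i$ to $j$. The inductive step is immediate for on and off neurons. For an open neuron, composing with $\sigma$ multiplies each slope by a number in $[0,1]$, and Lemma 1 handles the envelope.

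So the $i$-slopes of $f$ and $f^+$ on $F$ lie in $c_i+E_i$. Every fixing step therefore preserves the maxima of both functions.

*The final face.* Let $e_j=\sup_F(z_j^+-z_j^-)$, which is zero for inputs and off neurons. We have $e_j\le|Z_j|$ for open neurons and $e_j\le\sum_k|w_{jk}|e_k$ for on neurons. Expanding along paths and using (1), on $F$ we get
$$f^+-f\le\sum_j|a_j|e_j\le\sum_{j\text{ open}}\alpha_j|Z_j|\le\Xi .$$
This proves the claim for $\gamma_{\mathtt{Rec}}$.

The problem defining $\gamma_{\mathtt{Prop}}$ contains the true point of every $x\in F$. Changing an open $z_j$ within $Z_j$ changes its objective by at most $\alpha_j|Z_j|$. Hence $\gamma\le\gamma_{\mathtt{Prop}}\le\gamma+\Xi$. ∎

### A.2 Comparison with independent thresholds

Given $\theta\in\mathbb R^V$, call $S\subseteq V$ *self-sustaining* if $\theta_v\le(M\mathbf 1_S)_v$ for all $v\in S$. Unions of such sets are self-sustaining, so there is a largest one, $S^*$.

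**Lemma 2.** *There is a coupling in which $\theta$ is uniform on $[0,1]^V$ and $\mathcal C\subseteq S^*$.*

*Proof.* The algorithm makes a bounded number of tests, each asking whether $\xi_v$ lies in an interval, for an open $v$. The variable stays open exactly when the answer is yes. The interval depends only on earlier answers and on the values $\xi_u$ of variables that are no longer open. Here we use that $Z_j$ does not depend on $b_j$ while $j$ is open.

Let $\mu_v$ be the mass, under the law of $\xi_v$, of the intersection of the intervals that $v$ has passed. Initially $\mu_v=1$. Suppose a test would reduce this mass to $\mu'$. If $v$ fails it, draw $\theta_v$ uniformly from $[\mu',\mu_v]$. At termination, draw $\theta_v$ uniformly from $[0,\mu_v]$ for each $v\in\mathcal C$. All draws use fresh randomness.

Condition on the history, including $\xi_u$ and $\theta_u$ for the variables no longer open. The open $\xi_v$ are then independent, each conditioned on its intersection. We claim that their eventual thresholds $\theta_v$ are independent and uniform on $[0,\mu_v]$.

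This holds at termination. Suppose it holds after the next test, which concerns $v$. With probability $\mu'/\mu_v$ the test is passed and $\theta_v$ is uniform on $[0,\mu']$. Otherwise $\theta_v$ is uniform on $[\mu',\mu_v]$. In both cases, whatever is revealed about $v$, the other thresholds have the claimed law and are independent of $\theta_v$. The claim follows by backward induction. At the start it says that $\theta$ is uniform.

Finally, (1) applied in the last round gives $\theta_v\le\mu_v\le\rho_v(J\mathbf 1_{\mathcal C})_v$ for $v\in\mathcal C$. So $\mathcal C$ is self-sustaining. ∎

### A.3 The probability of exactness

Let $\Omega$ be the set of $\theta\in(0,1]^V$ with $S^*=\emptyset$. We show that the translates of $\Omega$ by the lattice $(I-M)\mathbb Z^V$ cover $\mathbb R^V$.

Given $y\in\mathbb R^V$, consider the integer vectors $k$ with $y-(I-M)k\le\mathbf 1$. Such vectors exist: round up $t(I-M)^{-1}\mathbf 1$ for large $t$. They are bounded below because $(I-M)^{-1}\ge0$. Choose one with minimal coordinate sum, and put $\theta=y-(I-M)k$.

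If a nonempty $S$ were self-sustaining for $\theta$, then $\theta+\mathbf 1_S-M\mathbf 1_S\le\mathbf 1$. The vector $k-\mathbf 1_S$ would then contradict minimality. In particular no singleton is self-sustaining, so $\theta>0$ and $\theta\in\Omega$.

It follows that $\operatorname{vol}\Omega\ge\det(I-M)$. With Lemma 2 and Proposition 2, this proves (a).

### A.4 The expected error

Let each $v\in S^*$ independently choose a parent $\pi(v)=u\in S^*$ with probability $M_{vu}/(M\mathbf 1_{S^*})_v$. The denominator is almost surely positive.

**Lemma 3.** *For $A\subseteq V$ and $\varphi:A\to V$, we have $\Pr(A\subseteq S^*,\ \pi|_A=\varphi)\le\prod_{v\in A}M_{v\varphi(v)}$.*

*Proof.* Let $S^A\supseteq S^*$ be the largest self-sustaining set after the thresholds in $A$ are replaced by zero. It depends only on the thresholds outside $A$, on which we condition. If $A\subseteq S^*$, then $S^A$ is self-sustaining for $\theta$, and so $S^A=S^*$. The event thus requires $\theta_v\le(M\mathbf 1_{S^A})_v$ for all $v\in A$. This has probability at most $\prod_{v\in A}(M\mathbf 1_{S^A})_v$, which cancels the denominators in the parent probabilities. ∎

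Put $\Gamma=(I-M)^{-1}$, $\ell_u=\Gamma_{uu}-1$ and $p=\Gamma\ell$. Following parents from $v\in S^*$ traces a possibly empty path to some $u$, and then a cycle through $u$. The total $M$-weight of these figures is at most $p_v$, so $\Pr(v\in S^*)\le p_v$.

Now also follow parents from $v'\ne v$. This second trajectory avoids the first figure, or first meets it on the path, or first meets it at another vertex of the cycle. Lemma 3 bounds the three cases:
$$\Pr(v,v'\in S^*)\le p_vp_{v'}+\sum_u\Gamma_{vu}\Gamma_{v'u}\,p_u+\sum_{u\ne u'}\Gamma_{vu}\Gamma_{v'u'}\Gamma_{uu'}\Gamma_{u'u}.$$

Let $B=D^{1/2}JD^{1/2}$, $Q=(I-B)^{-1}$ and $H=QBQ$. Then $\|B\|=\sqrt R$, $\Gamma=D^{1/2}QD^{-1/2}$ and $\Gamma^\top J\Gamma=D^{-1/2}HD^{-1/2}$. Multiplying the last display by $J_{vv'}$ and summing gives
$$2\,\mathbb E\Xi\le p^\top Jp+\sum_u\frac{p_uH_{uu}}{\rho_u}+\sum_{u\ne u'}\frac{H_{uu'}Q_{uu'}^2}{\sqrt{\rho_u\rho_{u'}}}.\tag{2}$$

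Write $t=1/(1-\sqrt R)$, $h_u=(B^2)_{uu}$, $Y=\sum_uh_u^2/\rho_u$ and $Z=\sum_{u,u'}J_{uu'}B_{uu'}^2$. We have $\|Q\|\le t$ and
$$Q=I+QB=I+B+BQB,\qquad H=B+B(Q+Q^2)B.$$
The matrix $B$ has zero diagonal, and its column $u$ has norm $\sqrt{h_u}$. Hence
$$\ell_u\le th_u,\qquad H_{uu'}\le B_{uu'}+2t^2\sqrt{h_uh_{u'}},\qquad \sum_{u'\ne u}Q_{uu'}^2\le t^2h_u,$$
and $Q_{uu'}\le B_{uu'}+t\sqrt{h_uh_{u'}}$ for $u\ne u'$. In particular,
$$\|D^{-1/2}p\|=\|QD^{-1/2}\ell\|\le t^2\sqrt Y.\tag{3}$$

By (3) and Cauchy–Schwarz, the first two terms of (2) are at most $t^4Y$ and $2t^4Y$. By the AM–GM inequality, the third is at most
$$\sum_{u,u'}J_{uu'}\big(2B_{uu'}^2+2t^2h_uh_{u'}\big)+2t^2\sum_u\frac{h_u}{\rho_u}\sum_{u'\ne u}Q_{uu'}^2\le2Z+2t^2Y+2t^4Y .$$
Thus $2\,\mathbb E\Xi\le7t^4Y+2Z$.

It remains to bound $Y$ and $Z$. For neurons put $s_j=\sum_iJ_{ij}$ and $g_j=\sqrt{\rho_j}\,s_j$, and extend $g$ by zero to the inputs. Then $\|g\|^2=G$. The definition of $\eta$ gives $\rho_iJ_{ij}\le\eta$ and $J_{ij}\le\eta s_j$. Therefore
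$$Z=2\sum_{i,j}\rho_i\rho_jJ_{ij}^3\le2\eta^2G,\qquad \frac{h_j}{\sqrt{\rho_j}}\le\eta g_j,\qquad \frac{h_i}{\sqrt{\rho_i}}\le\eta(Bg)_i .$$
So $Y\le2\eta^2G$ and $\mathbb E\Xi\le9t^4\eta^2G$, which proves (b).

For (c), let $k$ be the number of neurons in the core. We compute $\gamma$ by solving one LP on the final face for each activation pattern of these neurons. By (3), $\mathbb Ek\le\sum_jp_j\le t^2(Y\sum_j\rho_j)^{1/2}$, as required. ∎

## B Proofs of other results from Section 3

### B.1 Proof of Theorem 2

Keep the normalization and the notation $V,J,\rho_v,M$ of Appendix A. Let $A$ be the signed version of $J$, with $A_{ij}=A_{ji}=a_jw_{ji}$. Now put $\xi_i=c_i$ and $\xi_j=a_jb_j$. Let $V^+$ consist of the inputs and the neurons with $a_j>0$.

For $\bar y\in[0,1]^V$, put $g=\xi+A\bar y$. Let $y_v=\mathbf 1[g_v>0]$ on $V^+$ and $y_v=\mathbf 1[g_v<0]$ elsewhere. The map $\bar y\mapsto\mathbb Ey$ is continuous, so Brouwer's theorem lets us choose $\bar y=\mathbb Ey$. The $g_v$ are independent. Put $\nu=A(y-\bar y)$. The function
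$$\Psi(x,s)=c\cdot x+\sum_ja_js_j(w_j\cdot x+b_j)$$
has gradient $g+\nu$ at $y$. Evaluating $f$ at the input part of $y$ gives
$$\gamma\ge\Psi(y)-\sum_{v\notin V^+}(|\nu_v|-|g_v|)_+ .\tag{4}$$

Consider a feasible point $(x,z)$ of the relaxation. If $a_j<0$, then $a_jz_j\le a_jy_j(w_j\cdot x+b_j)$. If $a_j>0$, then $z_j=\mathbb E'[s'(w_j\cdot x'+b_j)]$ for some distribution on $(x',s')\in X\times\{0,1\}$ with $\mathbb E'x'=x$.

Put $e_i=|x_i-y_i|=\mathbb E'|x_i'-y_i|$ and $e_j=\mathbb E'|s'-y_j|$. Call a pair $\{u,v\}\subseteq V^+$ *aligned* if $A_{uv}(1-2y_u)(1-2y_v)>0$. Expanding each product around $y$ bounds the objective by
$$\Psi(y)+\sum_{v\in V^+}(|\nu_v|-|g_v|)e_v+\sum_{\{u,v\}\text{ aligned}}J_{uv}\min\{e_u,e_v\}.\tag{5}$$

The restriction $M^+$ of $M$ to $V^+$ has spectral radius $r=\sqrt{R^+}$. Taking a Perron vector on each connected component gives $q>0$ with $M^+q\le rq$. Let $T_v=\rho_v|g_v|/q_v$. Charge each aligned pair to an endpoint with larger $T$. The total charge of $v$ is at most
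$$L_v=\sum_uJ_{vu}\mathbf 1[\{u,v\}\text{ aligned},\ T_u\le T_v].$$
Set $L_v=0$ outside $V^+$. Since $0\le e_v\le1$, (4) and (5) imply
$$\gamma_{\mathtt{Elide}}-\gamma\le\sum_{v\in V}(L_v+|\nu_v|-|g_v|)_+ .$$

Condition on $g_v$. Alignment prescribes the sign of $g_u$. So the indicator in $L_v$ confines $g_u$ to an interval of length $q_uT_v/\rho_u$, and
$$\mathbb E[L_v\mid g_v]\le T_v\sum_{u\in V^+}J_{vu}q_u\le r|g_v| .$$

Each of $L_v\pm\nu_v$ is therefore a sum of independent terms with ranges at most $2J_{vu}$ and total mean at most $r|g_v|$. With $m_v=\sum_uJ_{vu}^2$, Hoeffding's inequality yields
$$\mathbb E(L_v+|\nu_v|-|g_v|)_+\le2\rho_v\int_{\mathbb R}\int_0^\infty e^{-(t+(1-r)|g|)^2/(2m_v)}\,dt\,dg=\frac{4\rho_vm_v}{1-r}.$$
If $m_v=0$, the left side is zero. Finally $\sum_v\rho_vm_v=\Phi$. ∎

### B.2 Networks that simulate quadratic functions

Take $N$ blocks of $k$ inputs in $[-1,1]$, and let $y\in[-1,1]^N$ be the vector of block averages. Take a finite list of vectors $u\in\mathbb R^N$ with $\|u\|_1=1$, with weights $a_u\in(0,1]$ of sum $S$.

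For each $u$, create $k$ neurons $\sigma(u\cdot y+b_j)$ and $k$ neurons $\sigma(-u\cdot y+b_j)$, all with output weight $a_u/k$. Let all $b_j$ and all $kc_i$ be uniform on $[-1,1]$. Then $\tau_j=1/2$ and $\rho_i=k/2$. Substituting into the definitions, with $|u|$ taken entrywise, gives
$$K=\Big(\sum_ua_u|u||u|^\top\Big)\otimes\frac{\mathbf 1\mathbf 1^\top}{k},\qquad G=4S,\qquad \eta\le\frac1k,\qquad \Phi\le\frac{2G}{k}.$$

**Lemma 4.** *Let $\psi(y)=\frac12\sum_v(1-y_v^2)+\frac12\sum_ua_u(1+(u\cdot y)^2)$. Then $\mathbb E|\gamma-\max_y\psi(y)|\le(N+2S)/\sqrt k$.*

*Proof.* By LP duality, the maximum of $\sum c_ix_i$ over a block with average $y_v$ equals
$$\min_{|t|\le1}\Big\{ty_v+\frac1k\sum_i|kc_i-t|\Big\}.$$
For $U$ uniform on $[-1,1]$ and $|t|\le1$, we have $\mathbb E|U-t|=(1+t^2)/2$ and $\mathbb E\sigma(t+U)=(1+t)^2/4$. Replacing every empirical average by its expectation therefore gives $\psi$.

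Each average is that of a $1$-Lipschitz function of $k$ uniform samples. Its error, uniformly over such functions, is at most the $L^1$ distance between the empirical and true distribution functions. That distance has mean at most $1/\sqrt k$. The averages have total weight $N+2S$. ∎

**Proof of Proposition 1.** Take $N=1$, $k=n$, $u=1$ and $a_u=R$. The feedback number is $R$, we have $G=4R$ and $\eta=1/n$, and every neuron is almost surely unstable. By Lemma 4, $\gamma\to(1+R)/2$.

Let $x=\operatorname{sign}(c)$, with average $y$. Mix the true pairs $(\hat z,z)$ at the inputs $\mathbf 1$ and $-\mathbf 1$, with weights $(1\pm y)/2$. The mixture has the same pre-activations as $x$. It is therefore feasible together with $x$, even for the joint hull. Its objective tends to $1/2+R$, so the gap is at least $R/2-o(1)=G/8-o(1)$. ∎

**Proof of Theorem 3.** By [4], there is $\zeta_0>0$ such that it is NP-hard to estimate the maximum cut of a $3$-regular graph on $N$ vertices within $\zeta_0N$.

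Given such a graph, use the vector $e_v$ with weight $1$ for each vertex. For each edge $vv'$, use $(e_v-e_{v'})/2$ with weight $\mu=2(R_0-1)/3$. If $\mathrm{Adj}$ is the adjacency matrix, then
$$\sum_ua_u|u||u|^\top=I+\frac\mu4(3I+\mathrm{Adj}).$$
Hence $R=R^+=1+3\mu/2=R_0$. Also $S=R_0N$ and $G\le8N$.

The vertex terms cancel the concave part of $\psi$ exactly. What remains is convex and is maximized on $\{-1,1\}^N$, so
$$\max_y\psi=N+\frac{3\mu N}{4}+\frac{R_0-1}{3}\operatorname{MaxCut}.$$

Choose $k$ to be a large power of two, depending only on $R_0$ and $\eta_0$. Then $\eta\le\eta_0$ and $\Phi\le\eta_0G$. By Lemma 4 and Markov's inequality, $|\gamma-\max\psi|\le(R_0-1)\zeta_0N/6$ with probability at least $0.95$.

Take $\zeta=\zeta_0/48$. An algorithm as in the theorem would estimate the maximum cut within $\zeta_0N$ with probability at least $0.7$. The reduction supplies the noise digits by coin flips, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

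## C Proofs of results from Section 5

Estimates in this appendix hold with probability tending to one, for fixed $\kappa$ and $d$. The near-linearity of Gaussian networks, which we rederive below, is known (e.g. [3]).

### C.1 Proof of Theorem 4

Rescale the inputs to $[-1,1]^n$. Let $\delta=\varepsilon\sqrt{2n/\pi}$, $q_j=|b_j|/\delta$ and $v_j=-\operatorname{sign}(b_j)\varepsilon w_j/\delta$. Using $\sigma(t)=t+\sigma(-t)$ when $b_j>0$, we obtain
$$\frac{f-f(0)}{\delta/\sqrt2}=c\cdot x+\sqrt2\sum_ja_j\sigma(v_j\cdot x-q_j),\qquad c=-\sqrt2\sum_{b_j>0}a_jv_j .$$
Both relaxations commute with this affine substitution. Given $(a,b)$, the entries $v_{ji}$ are independent centered Gaussians with $\mathbb E|v_{ji}|=1/n$.

Uniformly in $j$, we have $\|v_j\|_1=1+o(1)$. So only the neurons in $T=\{j:q_j\le2\}$ contribute to the nonlinear sum or to its relaxations. Binomial concentration gives $|T|=O(\sqrt n)$ and
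$$\sqrt{2/n}\;\#\{j:a_j>0,\ q_j\le q\}=4\kappa q+o(1)\quad\text{uniformly for }q\le2.\tag{6}$$
Condition on such $(a,b)$.

Deleting the terms $j\in T$ from $c$ and rescaling by $1+o(1)$ changes $c$ by $o(1)$ in $\ell_1$. This changes each optimal value by $o(1)$. We may thus assume that $c$ is distributed like a row $v_j$ and is independent of $(v_j)_{j\in T}$. After reflecting coordinates,
$$c_i=-Q(U_i)/n,\qquad Q(u)=\sqrt\pi\operatorname{erf}^{-1}(u),$$
with $U_i$ independent and uniform on $[0,1]$.

The matrix $(v_j)_{j\in T}$ has operator norm $O(n^{-1/2})$. By Cauchy–Schwarz,
$$\sup_x\ n^{-1/2}\sum_{j\in T}|v_j\cdot x|=O(n^{-1/4}).\tag{7}$$
Hence the true maximum is $\|c\|_1+o(1)\to1$. Neurons with $a_j<0$ take their true values at an optimum of either relaxation, so they contribute $o(1)$.

*The triangle.* Its upper side is $\frac12(\|v_j\|_1-q_j)_+(1+v_j\cdot x/\|v_j\|_1)$. By (6) and (7), the value tends to $1+4\kappa\int_0^1\frac{1-q}2\,dq=1+\kappa$.

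*The hull, from below.* Fix $p\in[0,1]$ and set $x_i=-\mathbf 1[U_i>p]$. For each $j$, this is the midpoint of the two points $x\pm\sum_{U_i\le p}\operatorname{sign}(v_{ji})e_i$. So the hull of neuron $j$ admits a value of at least
$$\tfrac12\,\sigma\Big(v_j\cdot x+\sum_{U_i\le p}|v_{ji}|-q_j\Big).$$
The inner sum has mean $p$ and variance $O(1/n)$. By (6) and (7), the LP value is at least $\int_p^1Q+\kappa p^2-o(1)$.

*The hull, from above.* For any $\lambda\in[0,1]^n$ and $x\in[-1,1]^n$,
$$\sigma(v\cdot x-q)\le\sum_i\lambda_i(v_ix_i+|v_i|)+\sigma\Big(\sum_i(1-2\lambda_i)|v_i|-q\Big).\tag{8}$$
Indeed, the first sum is nonnegative, and subtracting it from $v\cdot x$ leaves at most $\sum_i(1-2\lambda_i)|v_i|$. The right side of (8) is affine in $x$, so it bounds the hull. For $j\in T$ with $a_j>0$, choose
$$\lambda_{ji}=\mathbf 1[U_i>q_j]\,\frac{1+\vartheta(U_i)\operatorname{sign}(v_{ji})}2,\qquad \vartheta(u)=\min\Big\{1,\frac{Q(u)}{2\kappa u}\Big\}.$$

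The sum $\sum_i(1-2\lambda_{ji})|v_{ji}|$ has mean $\min\{q_j,1\}$ and variance $O(1/n)$. So the last terms of (8) contribute $o(1)$ in total.

Given $U_i$, the means of $n\lambda_{ji}v_{ji}$ and $n\lambda_{ji}|v_{ji}|$ are $\mathbf 1[U_i>q_j]\vartheta(U_i)/2$ and $\mathbf 1[U_i>q_j]/2$. Their weighted sums over $j$ have variance $O(|T|/n)=o(1)$. By (6), the terms of the objective bound that belong to coordinate $i$, multiplied by $n$, equal
$$-Q(U_i)x_i+2\kappa U_i\big(\vartheta(U_i)x_i+1\big),$$
up to errors in the two coefficients of expected size $o(1)$. This expression is maximal at $x_i=-1$, where it equals $\max\{Q(U_i),2\kappa U_i\}$. So the LP value is at most $\int_0^1\max\{Q(u),2\kappa u\}\,du+o(1)$.

The function $Q$ is convex, with $Q(0)=0$ and $Q'(0)=\pi/2$. Hence $\{u:Q(u)<2\kappa u\}$ is an interval $(0,p^*)$, which is empty exactly when $\kappa\le\pi/4$. The upper and lower bounds agree at $p=p^*$. Substituting $p=\operatorname{erf}(s)$ gives $\int_p^1Q=e^{-s^2}$ and the stated formula. ∎

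### C.2 Proof of Theorem 5

Write $\varepsilon=t/n$ and $\delta=t/\sqrt n$, so that $\|x\|_2\le\delta$ on $X$. Let $h_j=\hat z_j(0)$ and $r_j=z_j-\mathbf 1[h_j>0]\hat z_j$. Substituting layer by layer gives the affine identities
$$\hat z=h+Bx+Ar,\qquad \text{objective}=f(0)+c\cdot x+g\cdot r .$$
Here $B,A,c,g$ are Jacobians of the network linearized at $0$, and $A$ is strictly triangular by layers. Whenever $z_j=\sigma(\hat z_j)$,
$$0\le r_j\le\sigma(|\hat z_j-h_j|-|h_j|).\tag{9}$$
Let $T_u=\{j:|h_j|\le u\delta\}$.

**Lemma 5.** *There are a constant $C\ge1$ depending only on $d$, and independent uniform $U_i\in[0,1]$, such that the following hold uniformly over all indices and over $u$ in any bounded interval.*

*(i) $\|B\|\le C$, and $\|\hat z(x)-h\|_2\le C\delta$ on $X$. The $\ell_1$ norms of $c$ and of each row of $B$ lie in $[\sqrt n/C,C\sqrt n]$. Also $|c_i|\ge U_i/(C\sqrt n)$.*

*(ii) $|T_u|\le(Ctu+o(1))\sqrt n$.*

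*(iii) The following vectors, restricted to $T_u$, have squared norm at most $(Ctu+o(1))/\sqrt n$: the vector $g$, the rows of $A$, the columns of $B$, and the columns of $A$ indexed by $T_{2C}$.*

*(iv) $\sum_{i:U_i\le u}|B_{ji}|\le(Cu+o(1))\sqrt n$.*

*Proof.* The weight matrices $W^l$ have bounded operator norm, which gives the upper bounds in (i). Given the earlier layers, the entries of $h^l$ are independent centered Gaussians with variance between $1$ and $O(1)$. This gives (ii). It also shows that each layer has at least $n/3$ neurons with $h_j\ge1/10$.

For $l\ge2$, let $e$ be the unit vector along $\sigma(h^{l-1})$. Put $\tilde W^l=W^l(I-ee^\top)+W'ee^\top$, where $W'$ is an independent copy of $W^l$. Put $\tilde W^1=W^1$. Then $\tilde W^l$ has independent $N(0,1/n)$ entries, and it is independent of $h$, $a$ and the later weight matrices. If $h_k=O(\delta)$, then column $k$ of $W^l-\tilde W^l$ has norm $O(1/n)$.

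Each column in (iii) is a column of some $W^l$, multiplied by a bounded operator that depends only on $h$ and the later matrices. Each layer block of a row of $A$ or of $g$ has the form $v^\top W^l$, with $v$ bounded and depending only on $h$, $a$ and the later matrices. The exception is the last block of $g$, whose entries are $\pm1/\sqrt n$. Replacing $W^l$ by $\tilde W^l$ changes the restricted vectors by $o(n^{-1/4})$ in norm. It makes them conditionally Gaussian with covariance at most $O(1/n)I$.

Such a vector in dimension $m$ has norm $O(\sqrt m+\log n)/\sqrt n$, except with probability $e^{-(\log n)^2/2}$. A union bound over the polynomially many vectors and sets $T_u$ proves (iii).

One step of backpropagation maps $v$ to $\operatorname{diag}(\mathbf 1[h^{l-1}>0])(W^l)^\top v$. The component orthogonal to $e$ is unchanged when $W^l$ is replaced by $\tilde W^l$. It is therefore Gaussian with variance $\|v\|^2/n$ in at least $n/3-1$ dimensions, and has norm at least $\|v\|/2$ except with probability $e^{-\Omega(n)}$.

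So $c$ and each row of $B$ equal $(W^1)^\top v$ for a vector $v$ independent of $W^1$ with $\|v\|=\Theta(1)$. Write $c_i=\|v\|\chi_i/\sqrt n$ with $\chi_i$ standard Gaussian, and set $U_i=\operatorname{erf}(|\chi_i|/\sqrt2)\le|\chi_i|$. This gives the rest of (i).

For (iv), condition on everything except $W^1$. Then $B_{ji}$ is an $O(n^{-1/2})$ multiple of $\chi_i$, plus a Gaussian of variance $O(1/n)$ that is independent of $\chi$ and independent across $i$. The set $\{i:U_i\le u\}$ has at most $(u+o(1))n$ elements and contains the smallest $|\chi_i|$. This bounds the first part. The Gaussian norm bound and Cauchy–Schwarz bound the second. ∎

Assume $8C^3t\le1$ and put $T=T_{2C}$. By (ii), (iii) and Cauchy–Schwarz, every vector listed in (iii) has $\ell_1$ norm at most $1/2$ on $T$.

*Only $T$ matters.* We claim that $|\hat z_j-h_j|\le2C\delta$ on $P_{l-1}$ for every $j$ in layer $l$. If this holds for the earlier layers, then (9) gives $0\le r_k\le2C\delta$ on their hulls, with $r_k=0$ for $k\notin T$. Hence $|\hat z_j-h_j|\le C\delta+\frac12\cdot2C\delta$, as claimed.

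At true points, $r$ is supported on $T$ and $\|r\|_2\le C\delta$. By (iii), $g\cdot r$ and every $(Ar)_j$ are then $o(\delta)$. With $\hat x=\varepsilon\operatorname{sign}(c)$, we obtain
$$\gamma-f(0)=f(\hat x)-f(0)+o(\delta)=\varepsilon\|c\|_1+o(\delta)=\Theta(\delta).\tag{10}$$

*Upper bound on $\gamma_{\mathtt{Rec}}$.* Take absolute values entrywise. Let $N=(I-|A_{TT}|)^{-1}$, whose $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms are at most $2$. Let $L=N|B_T|$, so that $L=|B_T|+|A_{TT}|L$. The columns of $L$ have sum at most $1$. By (iii) and (iv), for $u\le2C$,
$$\sum_{j\in T_u}|g_j|L_{ji}\le\frac{2Ctu+o(1)}{\sqrt n},\qquad \sum_{i:U_i\le u}L_{ji}\le(2Cu+o(1))\sqrt n .\tag{11}$$

The functions $s_i=|x_i-\hat x_i|\in[0,2\varepsilon]$ are affine on $X$. Put $u_j=|h_j|/(4C\delta)$. By (11) there is $\omega=o(\delta)$, $\omega\ge0$, such that $\sum_{U_i\le u_j}L_{ji}s_i\le|h_j|+\omega$ for all $j\in T$. Let $y=N(|B_T\hat x|+\omega\mathbf 1)$. We claim that on $P_d$,
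$$r_j\le\sum_{i:U_i>u_j}L_{ji}s_i+y_j\qquad(j\in T).\tag{12}$$

Suppose (12) holds on $P_{l-1}$ for the earlier layers, and let $j$ be in layer $l$. The identity for $\hat z$ gives $|\hat z_j-h_j|\le L_j\cdot s+y_j-\omega$ on $P_{l-1}$. By (9), inequality (12) then holds at the points generating the hull of $j$. It is affine, so it holds on the hull.

Consequently
$$\gamma_{\mathtt{Rec}}-f(0)\le\varepsilon\|c\|_1+2\varepsilon\sum_i\Big(\sum_{j\in T:\,u_j<U_i}|g_j|L_{ji}-|c_i|\Big)_++\|g_T\|_2\|y\|_2 .$$
By (11) and (i), each bracket is at most $\big((8C^2t-1/C)U_i+o(1)\big)/\sqrt n$. So the middle term is $o(\delta)$. The last term is $O(n^{-1/4})(\delta+\omega\sqrt{|T|})=o(\delta)$. With (10), this proves the first assertion.

*Lower bound for the other relaxations.* Let $\delta'=\delta/(3C)$. By (i) and the estimate on $Ar$, the true range of every $\hat z_j$ contains $[h_j-2\delta',h_j+2\delta']$. At the true point of $\hat x$, (i) shows that all but $O(1)$ neurons satisfy $|\hat z_j-h_j|\le\delta'/2$. Call these neurons *regular*.

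The last layer has $\Omega(t\sqrt n)$ regular neurons with $a_j>0$ and $|h_j|\le\delta'/2$. For each of them, both values $\hat z_j\pm\frac32\delta'$ are in its range. The triangle therefore admits
$$z_j=\tfrac12\sigma(\hat z_j+\tfrac32\delta')+\tfrac12\sigma(\hat z_j-\tfrac32\delta')\ge\sigma(\hat z_j)+\delta'/4 .$$

The box hull admits the same value. Indeed, layer $d-1$ has at least $n/4$ regular neurons with $h_k\ge1/10$, and each can move by $\pm\delta'$ within any valid box. Any $n/4$ entries of a row of $W^d$ have absolute sum $\Omega(\sqrt n)$. So two opposite moves within the box change $\hat z_j$ by exactly $\pm\frac32\delta'$.

Raising all these $z_j$ simultaneously gives a point feasible for both relaxations, with objective $f(\hat x)+\Omega(t\delta)$. By (10), its ratio is at least $1+\Omega(t)$, with a constant depending only on $d$. ∎
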